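# What Censoring Times Add to Missingness Indicators: Identification, Minimax Rates, and Efficiency under Latent-Class Informative Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

An informatively right-censored covariate differs from one that is missing not at random because a lower bound, the censoring time, is recorded. We determine what that bound is worth under two assumptions: the outcome is independent of the censoring time given the covariate, and the covariate and censoring time are independent within each of a known number $r\ge2$ of unobserved classes. The class distributions are unspecified.

Under smoothness and nonsingularity conditions, $2r-1$ functions of the outcome identify the joint distribution of the two times over the follow-up period. No parametric outcome model is needed, and the number $2r-1$ cannot be lowered in general. Under uniform conditions of the same kind, with a covariate density of Hölder smoothness $s\ge1$, we estimate the covariate's distribution function at an interior point at rate $n^{-(s+1)/(2s+4r-5)}$. This rate is minimax optimal even for a known normal linear outcome model. If the censoring times are erased, convergence in that model is at best logarithmic. For the parameters of a normal linear regression with smooth, positive class densities, the complete case estimator is efficient under missingness, whereas under censoring we construct an estimator with strictly smaller asymptotic variance.

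**Some Key Words:** censored covariate; dependent censoring; frailty; Kaplan–Meier estimator; minimax rate; missing not at random

**Short title:** What censoring times add

## 1 Introduction

Prevention trials in Huntington disease must recruit people who have not yet been diagnosed. Planning them requires knowing how long such people take to reach a diagnosis, and how their symptoms depend on the time remaining. The cohort studies that supply this information lose most participants before diagnosis. If those who leave are closer to diagnosis than those who stay, or further from it, the censoring is informative, and estimators built on independent censoring can be badly biased.

Vazquez et al. (2024) compared this problem with that of a covariate missing not at random. Their weighted and augmented estimating equations take the same form in both problems. They suggested that censoring should nevertheless need fewer unverifiable assumptions, because a censored value is known to exceed the censoring time. Yet to estimate the joint distribution of the two times they had to treat its covariance as known. Their preferred regression estimator, adapted from Bartlett et al. (2014), improves on the complete case (CC) estimator by means of a parametric model for being observed.

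How much, then, does the censoring time contribute? Vazquez et al. motivate informative censoring by an unmeasured predisposition. We take that explanation as the model: there are $r$ unobserved classes, each with its own unspecified distributions of diagnosis and exit. Frailty models of informative censoring go back at least to Link (1989).

Dependence between the two times cannot be identified from follow-up data alone (Tsiatis, 1975). Existing remedies use a known or parametric copula (Zheng and Klein, 1995; Czado and Van Keilegom, 2023) or structured covariate effects (Heckman and Honoré, 1989). More recent ones use an Archimedean copula with an excluded covariate (Tedesco, 2026) or two kinds of proxy variable (Ying, 2022). In the missing data literature, the outcome can serve as a shadow variable under a completeness condition (d'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2018).

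For censored covariates, Lee et al. (2024) treat independent censoring and Han et al. (2026) treat outcome-dependent censoring. Closest to our work, Zhang et al. (2025) allow unrestricted dependence between the two times. They obtain identification from completeness of a parametric outcome model and derive the efficient score for its parameters. With a normal outcome, that route to the covariate's distribution is a deconvolution, for which logarithmic rates are typical (Carroll and Hall, 1988).

We show that censoring times make deconvolution unnecessary. After setting out the model (Section 2), we derive a differential equation of order $r$ whose first-order case is the Kaplan–Meier identity. Under smoothness and a nonsingularity condition on the observed distribution, it identifies the joint law of the two times over the follow-up period (Section 3). We then construct estimators (Section 4). We obtain the exact minimax rate for the covariate's distribution function and, in the normal linear model, a strict improvement on the CC estimator. Both the polynomial rate and the improvement disappear when the censoring times are erased (Section 5). An example and a discussion follow (Sections 6 and 7). All proofs are in the Supplementary Material.

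## 2 Framework for latent-class censoring and missingness

### 2.1 Notation and assumptions

Let $X\ge0$ be the time to diagnosis, $C\in[0,\infty]$ the time to exit, and $Y$ an outcome. Put $W=\min(X,C)$ and $\Delta=I(X\le C)$. We observe $n$ independent copies of

$$O^{\rm cens}=(Y,W,\Delta)\qquad\text{or}\qquad O^{\rm miss}=(Y,\Delta X,\Delta).$$

The two problems have the same population, the same complete cases, and the same probability $\pi(x)={\rm pr}(\Delta=1\mid X=x)$. Fully observed covariates are omitted; discrete ones can be handled by stratification. We assume throughout:

**(A1)** $C\perp Y\mid X$, and $X\perp C\mid U$ for an unobserved $U\in\{1,\dots,r\}$.

The first part is the standing assumption of Vazquez et al. (2024). The second is independent censoring when $r=1$. We take $r\ge2$ to be known. Some results concern the normal linear model

$$Y=\beta_0+\beta_1X+\epsilon,\qquad \epsilon\mid X\sim{\rm Normal}(0,\sigma^2),\qquad\beta_1\ne0,\tag{1}$$

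with $\theta=(\beta_0,\beta_1,\sigma)^T$. Model (1) is assumed only where stated.

Fix a follow-up horizon $\tau$, and suppose $X$ has a density $f_X$ on $[0,\tau]$. Let $a_j(c)={\rm pr}(C\ge c\mid U=j)$ and $g_j(x)\,dx={\rm pr}(X\in dx,U=j)$. Collect these in column vectors $a$ and $g$, so that $f_X=a(0)^Tg$. Superscripts in parentheses denote derivatives, and we write

$$d_i(x)=a^{(i)}(x)^Tg(x).$$

Thus $d_0=\pi f_X$ is the subdensity of the observed diagnoses.

Choose $2r-1$ integrable functions of the outcome, collected in a vector $\phi(Y)$, and let $\mu(x)=E\{\phi(Y)\mid X=x\}$. Under model (1) we always take $\phi(y)=(1,y,\dots,y^{2r-2})^T$.

### 2.2 What the censoring time adds

In both problems the complete cases determine $d_0$, and they determine $\mu$ wherever $d_0>0$. Only the censored problem also reveals the composition of the risk set over time,

$$Q(c)=E\{\phi(Y)I(W\ge c)\}.$$

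Let $M(c)$ be the $(2r-1)\times r$ matrix whose $j$th column is $E\{\mu(X)I(X\ge c,U=j)\}$. Applying the two parts of (A1) in turn gives

$$Q=Ma,\qquad M'=-\mu g^T.\tag{2}$$

The lower limit $X\ge c$ is the partial information that censoring provides. Differentiating at that limit isolates $g(c)$. In the missing covariate problem, the incomplete cases supply only integrals over the whole range of $X$.

## 3 Identification

### 3.1 A Kaplan–Meier equation of order $r$

An integral operator with a separable kernel, such as $a(c)^Tg(x)$, corresponds to a linear differential equation. This idea comes from linear systems theory (Kalman, 1963). Here the equation is

$$\mathcal LQ+\sum_{j=0}^{r-1}\kappa_j\mu^{(j)}=0,\qquad \mathcal Lu=\sum_{k=0}^r\ell_ku^{(k)},\qquad \ell_r=1,\quad\kappa_{r-1}=d_0,\tag{3}$$

where $\mathcal L$ annihilates $a_1,\dots,a_r$ and

$$\kappa_j=\sum_{k=j+1}^r\ \sum_{i=0}^{k-1-j}\binom{k-1-i}{j}\,\ell_k\,d_i^{(k-1-i-j)}.\tag{4}$$

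At each time point, (3) is a system of $2r-1$ linear equations in $\kappa_0,\dots,\kappa_{r-2},\ell_0,\dots,\ell_{r-1}$. Its coefficient matrix is observable:

$$\Omega=\big(\mu,\dots,\mu^{(r-2)},\,Q,\dots,Q^{(r-1)}\big).$$

**Theorem 1.** *Consider laws satisfying (A1) for which, on $[0,\tau]$, $a$ has $r$ continuous derivatives and $g$ and $\mu$ have $r-1$.*

*(i) Suppose $d_0>0$ and $\Omega$ is nonsingular on $[0,\tau]$. Then (3) determines the $\ell_k$ and $\kappa_j$, and (4) determines $d_1,\dots,d_{r-1}$. Let $u_x$ solve $\mathcal Lu=0$ with $u^{(i)}(x)=d_i(x)$ for $0\le i<r$. For all $x,c\in[0,\tau]$,*

$$f_X(x)=u_x(0),\qquad {\rm pr}(C\ge c\mid X=x)=\frac{u_x(c)}{u_x(0)},\qquad \pi(x)=\frac{d_0(x)}{u_x(0)}.$$

*These functions are therefore identified from the law of $O^{\rm cens}$.*

*(ii) For every $r\ge2$ there are two such laws, with $Y\mid X\sim{\rm Binomial}(2r-3,e^{-X})$, that give the same distribution of $O^{\rm cens}$ and different distribution functions $F_X$ on $[0,\tau]$.*

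For $r=1$ and $\phi=1$, equation (3) reads $Q'+\ell_0Q+d_0=0$. Then $\ell_0$ is the censoring hazard, and the formulas give the Kaplan–Meier curve. Each further class requires two more functions of the outcome.

As with the Kaplan–Meier curve, no follow-up beyond $\tau$ is needed, and $\mu$ may be unknown there. The conditions in (i) concern only the observed distribution. They also exclude every smooth model with fewer than $r$ classes, including independent censoring, since an equation of lower order would make the columns of $\Omega$ dependent.

### 3.2 When the matrix is nonsingular

Let $A=(a,a',\dots,a^{(r-1)})$ and $V=(\mu,\dots,\mu^{(r-2)},M)$. Section S.1 shows that

$$\det\Omega=\det V\,\det A.\tag{5}$$

So the classes must differ both in how they exit and in when they are diagnosed.

Say that a law has *proportional hazards classes* if every class has positive probability and, in class $j$, the hazards of $X$ and $C$ are $\xi_j\alpha_X$ and $\gamma_j\alpha_C$. The baselines $\alpha_X,\alpha_C$ are positive and infinitely differentiable on $[0,\infty)$. The $\xi_j>0$ are distinct, as are the $\gamma_j\ge0$.

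**Proposition 1.** *Suppose the law has proportional hazards classes and $\phi(y)=(1,y,\dots,y^{2r-2})^T$. Suppose that, for each $k\le2r-2$, $E(Y^k\mid X=x)$ is a polynomial of exact degree $k$ in a smooth function $m(x)$ whose derivative never vanishes. Then $A$, $V$ and $\Omega$ are nonsingular on $[0,\tau]$.*

This covers model (1), as well as normal and Poisson regressions with mean $m$. It also covers binomial outcomes with at least $2r-2$ trials. For the binomial outcome in Theorem 1(ii), one more trial therefore restores identification, so the count $2r-1$ is sharp. None of our estimators uses proportional hazards.

## 4 Constructing the estimators

For $s\ge1$ and $B<\infty$, let $\mathcal P=\mathcal P(r,s,B)$ consist of the laws satisfying (A1) and the following conditions.

**(A2)** On $[0,\tau]$, the $C^{2r}$ norms of $a$ and $\mu$, the Lipschitz norm of $g$, and the Hölder $C^s$ norm of $f_X$ are at most $B$.

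**(A3)** On $[0,\tau]$, each of $d_0$, $|\det A|$ and $|\det V|$ is at least $1/B$.

**(A4)** $E|\phi(Y)|^2\le B$, and $E\{|\phi(Y)|^2\mid X=x\}\le B$ for $x\le\tau$.

### 4.1 A doubly robust estimating function

Let $K$ be infinitely differentiable and vanish on $[\tau',\infty)$ for some $\tau'<\tau$. To estimate $E\{K(X)\}$, take a working version $a^*$ from one law in $\mathcal P$ and working versions $(\mu^*,g^*,M^*)$ from another.

Let $\mathcal L$ be the monic operator of order $r$ that annihilates $a^*$, with adjoint $\mathcal L^\dagger u=\sum_k(-1)^k(\ell_ku)^{(k)}$. Define vector functions $b,\lambda$ and scalar functions $v,\rho$ by

$$b^TA^*=(0,\dots,0,1),\qquad v=a^*(0)^Tb,\tag{6}$$

$$\lambda(c)^TV^*(c)=\Big(K(c),\dots,K^{(r-2)}(c),\int_c^\tau Kg^{*T}\Big),\qquad\rho=\lambda^T\mu^{*(r-1)}-K^{(r-1)}.\tag{7}$$

The estimating function is

$$\Psi(O^{\rm cens})=\Big\{\lambda(0)-\int_0^{\min(W,\tau)}\mathcal L^\dagger(v\lambda)\Big\}^T\phi(Y)-\Delta I(W\le\tau)\,v(W)\rho(W).$$

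**Proposition 2.** *Let the true law belong to $\mathcal P$, and suppose $\mu^*=\mu$ on $[0,\tau]$. If either $a^*=a$ or $(g^*,M^*)=(g,M)$ on $[0,\tau]$, then $E\{\Psi(O^{\rm cens})\}=E\{K(X)\}$.*

For $r=1$, $\Psi$ reduces to the augmented inverse probability weighted function of Robins and Rotnitzky (1992).

### 4.2 Estimating the distribution of the covariate

Let $H(x)=E\{\Delta I(W\le x)\}$ and $H_\phi(x)=E\{\Delta\phi(Y)I(W\le x)\}$. Write $T=(Q,H,H_\phi)$, with empirical version $T_n$. Fix $t\in(0,\tau)$ and set

$$h=n^{-1/(2s+4r-5)},\qquad\|D\|_h=\sup_{[0,\tau]}|D|+h^{-1/2}\sup_{|c-t|\le h}|D(c)-D(t)|.$$

Choose $\widehat P\in\mathcal P$ to minimize $\|T_n-T(\widehat P)\|_h$ to within $1/n$. The choice can be made measurably, from a countable set whose image under $T$ is uniformly dense in $T(\mathcal P)$. Our estimator $\widehat F$ is the distribution function of $X$ under $\widehat P$.

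### 4.3 Augmenting the complete case estimator

Assume model (1). Equation (3) holds, with the same coefficients, for additional functions of the outcome. For $\omega=1,2,\dots$, let $Q_\omega$ and $\mu_\omega$ be the versions of $Q$ and $\mu$ for $e^{\mathrm i\omega Y}$. Then

$$R_\omega=\mathcal LQ_\omega+\sum_{j=0}^{r-1}\kappa_j\mu_\omega^{(j)}=0.$$

Fix smooth functions $\zeta_1,\zeta_2,\dots$, compactly supported in $(0,\tau)$, whose span is dense in $L^2[0,\tau]$. For a fixed integer $J$, proceed as follows.

1. Compute $\widehat\theta_{\rm CC}$ by maximum likelihood from the complete cases, and evaluate $\mu$ and $\mu_\omega$ there.
2. Smooth the empirical versions of $Q$, $Q_\omega$ and $H$. Use a smooth, compactly supported kernel of order $2r+3$ and bandwidth $\eta=n^{-1/(4r+4)}$.
3. Solve (3) using these estimates and $d_0=H'$, and form $\widehat R_\omega$.
4. Let $\widehat Z$ contain the real and imaginary parts of $\int\zeta_j\widehat R_\omega$ for $j,\omega\le J$.

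Let $\widehat\Xi$ and $\widehat\Gamma$ be the plug-in estimators, described in Section S.5, of the asymptotic variance of $\widehat Z$ and the asymptotic covariance between $\widehat\theta_{\rm CC}$ and $\widehat Z$. With $I$ the identity matrix, set

$$\widehat\theta_J=\widehat\theta_{\rm CC}-\widehat\Gamma(\widehat\Xi+I)^{-1}\widehat Z.$$

## 5 Rates of convergence and efficiency

We write $\lesssim$ for inequality up to a constant, for all large $n$. For the lower bounds, fix a law $P_0$ with proportional hazards classes, outcome model (1), and $E(X^{4r})<\infty$. Take $B$ large enough that $P_0\in\mathcal P(r,s,B/2)$, which Proposition 1 permits. Let $\mathcal P_0$ contain the laws in $\mathcal P(r,s,B)$ that share $a$ and $f_{Y|X}$ with $P_0$.

**Theorem 2 (right-censoring).** *Fix $r\ge2$, $s\ge1$ and $t\in(0,\tau)$.*

*(i) The estimator of Section 4.2 satisfies*

$$\sup_{\mathcal P}E\{\widehat F(t)-F_X(t)\}^2\lesssim n^{-2(s+1)/(2s+4r-5)}.$$

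*For each fixed $K$ as in Section 4.1, $\int K\,d\widehat F$ estimates $E\{K(X)\}$ with mean squared error $O(1/n)$, uniformly over $\mathcal P$.*

*(ii) With the infimum taken over all estimators based on $O^{\rm cens}$,*

$$\inf_{\check F}\sup_{\mathcal P_0}E\{\check F-F_X(t)\}^2\gtrsim n^{-2(s+1)/(2s+4r-5)}.$$

The bounds match without logarithmic factors. Knowing the outcome model and the exit distribution of every class therefore does not improve the rate. For a Lipschitz density the rate is $n^{-2/5}$ with two classes and $n^{-2/9}$ with three. The exponent tends to zero as $r$ grows, so no single polynomial rate holds for every number of classes.

**Theorem 3 (missingness).** *Fix $r\ge2$, $s\ge1$ and $t\in(0,\tau)$.*

*(i) Suppose the law has proportional hazards classes and $Y$ takes finitely many values, with conditional probabilities continuous in $x$. Then $F_X(t)$ is not identified from $O^{\rm miss}$ among laws satisfying (A1) with infinitely differentiable $g$, even if $a$ and $f_{Y|X}$ are known.*

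*(ii) With the infimum taken over all estimators based on $O^{\rm miss}$,*

$$\inf_{\check F}\sup_{\mathcal P_0}E\{\check F-F_X(t)\}^2\gtrsim\Big(\frac{\log\log n}{\log n}\Big)^{2(s+1)}.$$

Over the same set of populations $\mathcal P_0$, recording the censoring time thus turns an at best logarithmic rate into a polynomial one. The two problems also differ for the regression parameters. Let $S^F$ be the score of model (1), and let $I_{\rm CC}=E\{\Delta S^F(S^F)^T\}$.

**Theorem 4 (regression parameters).** *Assume (A1) with $r\ge2$ and model (1). Suppose $X$ has a density and $E(X^{4r})<\infty$. Suppose that, on $[0,\tau]$, $a$ and $g$ are infinitely differentiable, every $g_j$ is positive, and $\Omega$ is nonsingular.*

*(i) In the missing covariate problem, the semiparametric information for $\theta$ is $I_{\rm CC}$. The CC estimator is efficient.*

*(ii) In the right-censored covariate problem, $\sqrt n(\widehat\theta_J-\theta)\to{\rm Normal}(0,\Sigma_J)$ in distribution. The matrix $I_{\rm CC}^{-1}-\Sigma_J$ is positive semidefinite for every $J$. It is positive definite for all $J$ beyond a finite threshold that may depend on the law.*

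The gain in (ii) applies to every linear combination of the parameters and requires no parametric nuisance model. It does rely on the latent classes. The estimating functions of Zhang et al. (2025, Proposition 1), which allow unrestricted dependence, have mean zero given $(X,C)$. Under the conditions of Theorem 4, completeness of the normal location family forces the censored part of any such function to vanish.

## 6 A worked example

Let ${\rm pr}(U=j)=p_j>0$. In class $j$, let $X$ and $C$ be exponential with rates $\xi_j$ and $1-\xi_j$, where $0<\xi_1<\dots<\xi_r<1$. Put $\bar\xi=\sum_jp_j\xi_j$. Then

$$d_0(x)=\bar\xi e^{-x},\qquad E\{e^{-kX}I(W\ge c)\}=L_ke^{-(1+k)c},\qquad L_k=\sum_j\frac{p_j\xi_j}{\xi_j+k}.\tag{8}$$

The pair $(W,\Delta)$ has exactly the distribution produced by independent exponential times. The Kaplan–Meier curve therefore converges to $e^{-\bar\xi t}$, while the true survival function is $\sum_jp_je^{-\xi_jt}$. With two equally likely classes and $(\xi_1,\xi_2)=(0.1,0.9)$, these are $0.22$ and $0.40$ at $t=3$.

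Now take $r=2$ and record $Y\mid X\sim{\rm Binomial}(2,e^{-X})$. Choose $\phi$ so that $\mu(x)=(1,e^{-x},e^{-2x})^T$. Equation (3) becomes

$$(k+\xi_1)(k+\xi_2)L_k=\xi_1\xi_2+k\bar\xi,\qquad k=1,2.$$

These are two linear equations in $\xi_1+\xi_2$ and $\xi_1\xi_2$. Together with $\bar\xi$, they give the true survival function. By Theorem 1, no other smooth two-class law, exponential or otherwise, can give a different answer. By Theorem 3(i), the same outcome does not identify that function among smooth two-class laws once the censoring times are erased.

## 7 Discussion

Table 1 collects the results. They support the suggestion of Vazquez et al. (2024) that a censored covariate is more informative than a missing one, and they measure the difference.

**Table 1.** The two problems with $r\ge2$ latent classes, under the conditions of Theorems 1–4.

| Target and outcome | Missing covariate | Right-censored covariate |
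|---|---|---|
| $F_X(t)$, outcome with $2r-1$ values | Not identified | Identified |
| $F_X(t)$, normal linear outcome | Error at least of order $(\log\log n/\log n)^{s+1}$ | Minimax error of order $n^{-(s+1)/(2s+4r-5)}$ |
| $\theta$, normal linear outcome | CC estimator is efficient | CC estimator is strictly improvable |

The results have limitations. The outcome must be unrelated to exit given the time to diagnosis. The number of classes is assumed known, and nonsingularity of $\Omega$ rules out fewer classes but not more. Our constants deteriorate as the classes become similar, and continuous baseline covariates are not covered.

We have not studied the computation of $\widehat P$, and we do not claim that $\widehat\theta_J$ attains the efficiency bound. The paper contains no simulations or data analysis, so the size of the gains in a cohort such as Enroll-HD remains to be measured.

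---

# Supplementary Material

The lower bounds use Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2). Suppose two laws have target values that differ by $\delta$. If the $\chi^2$ divergence between their $n$-fold products is bounded, or the total variation distance between those products tends to zero, then the minimax mean squared error is at least a constant times $\delta^2$.

## S.1 Proofs of Theorem 1 and Proposition 1

### Identification

Differentiating (2) repeatedly gives

$$Q^{(k)}=Ma^{(k)}-\sum_{i=0}^{k-1}(d_i\mu)^{(k-1-i)},\qquad0\le k\le r.\tag{S.1}$$

For $k\le r-1$, the sum is a linear combination of $\mu,\dots,\mu^{(r-2)}$. Column operations therefore reduce $\Omega$ to $(\mu,\dots,\mu^{(r-2)},MA)$, which proves (5).

Since $A$ is then nonsingular, we may define $(\ell_0,\dots,\ell_{r-1})^T=-A^{-1}a^{(r)}$. These functions are continuous, and $\mathcal La=0$. Multiply (S.1) by $\ell_k$, sum over $k$, and apply the Leibniz rule. The result is

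$$\mathcal L(Ma)=-\sum_{j=0}^{r-1}\kappa_j\mu^{(j)},\tag{S.2}$$

with $\kappa_j$ given by (4). This is (3). The calculation used only $M'=-\mu g^T$. Hence (S.2) holds, with the same coefficients, for any other sufficiently smooth pair $(\mu,M)$ related in this way.

Because $\Omega$ is nonsingular, (3) has no other solution. In (4), $\kappa_{r-1-i}$ equals $d_i$ plus terms involving only the $\ell_k$, the functions $d_0,\dots,d_{i-1}$, and their derivatives. So the $d_i$ are determined recursively.

Finally, $c\mapsto a(c)^Tg(x)$ solves the initial value problem defining $u_x$. By uniqueness and (A1),

$$u_x(c)=a(c)^Tg(x)={\rm pr}(C\ge c\mid X=x)f_X(x).$$

This proves (i).

### Sharpness

Use the family in Section 6 with $Y\mid X\sim{\rm Binomial}(2r-3,e^{-X})$. The conditional probabilities of $Y$ are polynomials in $e^{-X}$ of degree at most $2r-3$. By (8), the law of $O^{\rm cens}$ depends only on the $2r-2$ numbers $\bar\xi,L_1,\dots,L_{2r-3}$.

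The parameters $(p_1,\dots,p_{r-1},\xi_1,\dots,\xi_r)$ range over an open subset of $\mathbb R^{2r-1}$. By invariance of domain, no continuous map from that set to $\mathbb R^{2r-2}$ is injective. Two parameter values therefore give the same observed law. Their survival functions differ on $[0,\tau]$ because distinct exponentials are linearly independent there. ∎

### Proof of Proposition 1

The chain rule and the Vandermonde formula give

$$|\det A|=\alpha_C^{r(r-1)/2}\prod_ja_j\prod_{j<k}|\gamma_j-\gamma_k|>0.$$

Fix $c$ and put $z(x)=m(x)-m(c)$. After a nonsingular linear transformation, $\mu=(1,z,\dots,z^{2r-2})^T$. Then $V(c)$ is block triangular. Its first diagonal block is triangular, with diagonal entries $k!\,m'(c)^k$ for $0\le k\le r-2$. Its second has entries $\int_c^\infty z^{r-2+i}g_j$ for $1\le i,j\le r$. By Andréief's identity, the determinant of the second block is

$$\int_{c<x_1<\dots<x_r}\det\{z(x_l)^{r-2+i}\}_{i,l}\ \det\{g_j(x_l)\}_{j,l}\ dx_1\cdots dx_r.$$

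The first determinant never vanishes, because $z$ is strictly monotone and $z(c)=0$. The second never vanishes, because a nontrivial combination of $r$ real exponentials has at most $r-1$ zeros, counted with multiplicity. The region of integration is connected, so the integrand has constant sign. Thus $V$ is nonsingular, and (5) completes the proof. ∎

## S.2 Proof of Proposition 2

We use one elementary fact twice. For a function $G(c,x)$, write $G_{j,i}(c)=\partial_c^j\partial_x^iG(c,x)|_{x=c}$, so that $G_{j,i}'=G_{j+1,i}+G_{j,i+1}$. Suppose $G_{0,i}=0$ for $i\le r-2$. Induction on $j$ gives, as far as the derivatives exist,

$$G_{j,i}=0\quad(i+j\le r-2),\qquad G_{j,r-1-j}=(-1)^jG_{0,r-1}.\tag{S.3}$$

**1. Properties of $v$.** Applying (S.3) to $G(c,x)=b(c)^Ta^*(x)$ gives

$$a^{*(i)T}b^{(j)}=0\quad(i+j\le r-2),\qquad a^{*T}b^{(r-1)}=(-1)^{r-1}.\tag{S.4}$$

Hence $v^{(j)}(0)=0$ for $j\le r-2$, and $v^{(r-1)}(0)=(-1)^{r-1}$.

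For $u\in C^r$ vanishing near $\tau$, variation of constants gives $u(c)=-\int_c^\tau a^*(c)^Tb(x)\,\mathcal Lu(x)\,dx$. In particular,

$$u(0)=-\int_0^\tau v\,\mathcal Lu.\tag{S.5}$$

Taking $u$ compactly supported in $(0,\tau)$ shows that $\mathcal L^\dagger v=0$.

**2. Properties of $\lambda$.** Although $V^*$ need only be $C^1$, we claim that $\lambda\in C^r$ and

$$\lambda^{(k)T}M^*=0\quad(1\le k\le r-1),\qquad\lambda^{(r)T}M^*=(-1)^{r-1}\rho\,g^{*T}.\tag{S.6}$$

By (7), $\lambda\in C^1$, and (S.3) applies to $G(c,x)=\lambda(c)^T\mu^*(x)-K(x)$ with $G_{0,r-1}=\rho$. Suppose $\lambda\in C^k$ for some $1\le k\le r$. Differentiating $\lambda^TM^*=\int_c^\tau Kg^{*T}$ successively gives

$$\lambda^{(j)T}M^*=G_{j-1,0}\,g^{*T},\qquad1\le j\le k.$$

Each successive differentiation is legitimate because the preceding right-hand side is zero by (S.3). The other equations in (7) give, for $i\le r-2$,

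$$\lambda^{(k)T}\mu^{*(i)}=K^{(i+k)}-\sum_{j<k}\binom kj\lambda^{(j)T}\mu^{*(i+k-j)}.$$

If $k\le r-1$, these two displays show that $\lambda^{(k)T}V^*$ is $C^1$, and so $\lambda\in C^{k+1}$. This proves the claim.

Since $V^{*-1}$ is bounded uniformly over $\mathcal P$, the same equations give

$$|\lambda^{(k)}(c)|\lesssim\int_c^\tau|K|+\sum_{i=0}^{r-2+k}|K^{(i)}(c)|,\qquad0\le k\le r.\tag{S.7}$$

In particular, $\lambda$ and $\rho$ vanish near $\tau$.

**3. An identity.** For a continuous vector function $D$, define

$$\Lambda(D)=\lambda(0)^TD(0)-\int_0^\tau\{\mathcal L^\dagger(v\lambda)\}^TD.$$

If $D\in C^r$, integration by parts and the initial values of $v$ give

$$\Lambda(D)=-\int_0^\tau v\,\lambda^T\mathcal LD.\tag{S.8}$$

Let $a$ and $g$ be continuous, and let $M$ satisfy $M'=-\mu^*g^T$. We show that if $a=a^*$ or $(g,M)=(g^*,M^*)$, then

$$\Lambda(Ma)-\int_0^\tau v\rho\,a^Tg=\int_0^\tau K\,a(0)^Tg.\tag{S.9}$$

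*Suppose $(g,M)=(g^*,M^*)$.* Because $\mathcal L^\dagger v=0$, the function $\mathcal L^\dagger(v\lambda)$ equals $(-1)^rv\lambda^{(r)}$ plus scalar multiples of $\lambda',\dots,\lambda^{(r-1)}$. By (S.6),

$$\{\mathcal L^\dagger(v\lambda)\}^TMa=-v\rho\,g^Ta.$$

By (7), $\lambda(0)^TM(0)a(0)=\int_0^\tau Kg^Ta(0)$. Together these give (S.9).

*Suppose $a=a^*$.* Hold $\lambda$ and $M(\tau)$ fixed. Both sides of (S.9) are continuous in $g$ for the uniform norm, so we may assume $g$ is smooth. Let $N(c)=\int_c^\tau Kg^T$. Apply (S.2) to the pairs $(\mu^*,M)$ and $(K,N)$. By (7),

$$\lambda^T\mathcal L(Ma)=\mathcal L(Na)-\rho\,a^Tg.$$

Now (S.8), followed by (S.5) with $u=Na$, gives (S.9).

Finally, Fubini's theorem gives $E(\Psi)=\Lambda(Q)-\int_0^\tau v\rho\,d_0$. Proposition 2 follows from (2) and (S.9). ∎

## S.3 Proof of Theorem 2

### Upper bound

Take $n$ large enough that $I_h=[t-h,t+h]\subset(0,\tau)$. Let $P,\widetilde P\in\mathcal P$, and put $\varepsilon=\|T-\widetilde T\|_h$.

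**1. An exact comparison.** Construct $\Lambda$, $v$ and $\rho$ with $a^*=a$ and $(\mu^*,g^*,M^*)=(\widetilde\mu,\widetilde g,\widetilde M)$. Define

$$\bar Q(c)=\Big\{M(\tau)+\int_c^\tau\widetilde\mu g^T\Big\}a(c).$$

One case of (S.9) applies to $\bar Q$ and the other to $\widetilde Q$. Subtracting gives

$$E\{K(X)\}-\widetilde E\{K(X)\}=\Lambda(\bar Q-\widetilde Q)-\int_0^\tau v\rho\,d(H-\widetilde H).\tag{S.10}$$

**2. The unknown outcome regression.** If $\vartheta$ is bounded and Lipschitz, the maps $D\mapsto\vartheta D$ and $D\mapsto\int_0^\cdot\vartheta\,dD$ are bounded for $\|\cdot\|_h$, uniformly in $h\le1$. For the second map this follows by integration by parts. Now

$$G(x):=\int_0^x(\mu-\widetilde\mu)\,d_0=(H_\phi-\widetilde H_\phi)(x)-\int_0^x\widetilde\mu\,d(H-\widetilde H),$$

so $\|G\|_h\lesssim\varepsilon$. Moreover,

$$(Q-\bar Q)(c)=\Big\{\int_c^\tau dG\,(g/d_0)^T\Big\}a(c).$$

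The function $g/d_0$ has bounded Lipschitz norm by (A2) and (A3). Hence $\|Q-\bar Q\|_h\lesssim\varepsilon$, and therefore $\|\bar Q-\widetilde Q\|_h\lesssim\varepsilon$.

For fixed $K$, (S.7) and (S.10), with one integration by parts, now give

$$|E\{K(X)\}-\widetilde E\{K(X)\}|\lesssim\varepsilon.\tag{S.11}$$

**3. Approximating the indicator.** Choose a smooth $K_0$ that equals 1 on $(-\infty,-1]$, equals 0 on $[1,\infty)$, and satisfies $\int u^jK_0'(u)\,du=0$ for integers $1\le j\le s+1$. Let $K(x)=K_0\{(x-t)/h\}$. Taylor's theorem gives, uniformly over $\mathcal P$,

$$E\{K(X)\}=-\int F_X(t+hu)K_0'(u)\,du=F_X(t)+O(h^{s+1}).$$

By (S.7), on $I_h$,

$$|\lambda|\lesssim h^{2-r},\qquad|\mathcal L^\dagger(v\lambda)|\lesssim h^{2-2r},\qquad|(v\rho)'|\lesssim h^{-r}.$$

Outside $I_h$, all three are bounded.

Write $D=\{D-D(t)\}+D(t)$. Use the definition of $\Lambda$ for the first term and (S.8) for the constant. Since $r\ge2$,

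$$|\Lambda(D)|\lesssim h^{3-2r}\sup_{I_h}|D-D(t)|+h^{2-r}\sup_{[0,\tau]}|D|\lesssim h^{7/2-2r}\|D\|_h.$$

The function $v\rho$ vanishes at $0$ and at $\tau$. For $D=H-\widetilde H$, it follows that

$$\Big|\int v\rho\,dD\Big|=\Big|\int(v\rho)'\{D-D(t)\}\Big|\lesssim h^{3/2-r}\|D\|_h\le h^{7/2-2r}\|D\|_h.$$

Substitution in (S.10) gives

$$|F_X(t)-\widetilde F_X(t)|\lesssim h^{s+1}+h^{7/2-2r}\varepsilon.\tag{S.12}$$

**4. Sampling error.** Each coordinate of $T_n$ averages a variable $\xi$, with $\xi^2\le1+|\phi(Y)|^2$, multiplied by the indicator that $W$ lies in a half-line. Symmetrize, order the observations by $W$, and apply Doob's inequality to the partial sums. For any interval $\mathcal I$, the expected squared supremum of the sampling error over subintervals of $\mathcal I$ is then at most a constant times

$$n^{-1}E[\{1+|\phi(Y)|^2\}I(W\in\mathcal I)].$$

This expectation is bounded for $\mathcal I=[0,\infty)$. For $\mathcal I=I_h$ it is $O(h)$. To see this, bound $I(W\in I_h)$ by $I(X\in I_h)+I(C\in I_h)$. The first term is handled by (A2) and (A4). The second is handled by (A1), (A4), and ${\rm pr}(C\in I_h\mid U)\lesssim h$.

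Thus $E\|T_n-T\|_h^2\lesssim1/n$. By the definition of $\widehat P$,

$$\|T(\widehat P)-T\|_h\le2\|T_n-T\|_h+1/n.$$

Taking $\widetilde P=\widehat P$ in (S.12) bounds the mean squared error by a constant times $h^{2s+2}+h^{7-4r}/n$. Our choice of $h$ makes these two terms equal. The statement for fixed $K$ follows from (S.11).

### Lower bound

Construct $b$ and $v$ from $P_0$ by (6). Both are infinitely differentiable. For $x>0$, the function $c\mapsto a(c)^Tb(x)$ is a nontrivial combination of $r$ exponentials in $\int_0^c\alpha_C$. It has a zero of multiplicity $r-1$ at $c=x$, and hence no other zero. Therefore

$$v(x)\ne0\quad\text{for }x>0.\tag{S.13}$$

Choose a smooth $\varphi$, supported in $(-1,1)$, with $\varphi^{(2r-3)}(0)\ne0$. For a small constant $\delta_0>0$, put $\delta=\delta_0h^{s+r-2}$. Replace $g$ by $g+g^\circ$, where

$$g^\circ=\delta\,(\zeta b)^{(r-2)},\qquad\zeta(x)=\varphi^{(r)}\{(x-t)/h\}/v(x).$$

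The density $f_X$ changes by $a(0)^Tg^\circ=\delta_0h^s\varphi^{(2r-2)}\{(x-t)/h\}$, which integrates to zero. The target $F_X(t)$ changes by $\delta_0h^{s+1}\varphi^{(2r-3)}(0)$.

The $k$th derivative of $g^\circ$ is $O(\delta_0h^{s-k})$, so its $C^s$ norm is $O(\delta_0)$. Each $g_j$ is positive near $t$. For small $\delta_0$ and large $n$, the new law therefore belongs to $\mathcal P_0$.

By (S.4), $a^Tg^\circ=0$, so the distribution of the complete cases does not change. Censored observations have subdensity

$$q(y,c)=-a'(c)^T\int_c^\infty f_{Y|X}(y\mid x)\,g(x)\,dx.$$

To find its change, integrate by parts $r-2$ times. The boundary terms involve $a'^Tb^{(j)}$ with $j\le r-3$, so they vanish by (S.4). The change is thus

$$q^\circ(y,c)=(-1)^{r-1}\delta\int_c^\infty\zeta(x)\,a'(c)^Tb(x)\,\partial_x^{r-2}f_{Y|X}(y\mid x)\,dx.$$

Let $e_\pm(y)=\exp\{-y^2/(2\sigma^2)\pm B_1|y|\}$, with $B_1$ a sufficiently large constant. For $c\le\tau$ we have $q(y,c)\gtrsim e_-(y)$. The finitely many $x$-derivatives of $f_{Y|X}$ used below are $O\{e_+(y)\}$ on $[0,\tau]$. There are three cases.

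- If $c>t+h$, then $q^\circ=0$.
- If $c\in I_h$, then (S.4) gives $|a'(c)^Tb(x)|\lesssim|x-c|^{r-2}$. Hence $|q^\circ|\lesssim\delta h^{r-1}e_+$.
- If $c<t-h$, integrate by parts $r$ more times, removing the derivatives from $\varphi$. Hence $|q^\circ|\lesssim\delta h^{r+1}e_+$.

Since $e_+^2/e_-$ is integrable, the $\chi^2$ divergence for one observation is at most a constant times

$$\delta^2h^{2r-1}=\delta_0^2h^{2s+4r-5}=\delta_0^2/n.$$

The divergence between the $n$-fold products is therefore bounded, and the two-point method proves (ii). ∎

## S.4 Proof of Theorem 3

Fix an open interval $\mathcal I$ that contains $t$ and has closure in $(0,\tau)$. Let $\zeta$ be smooth, compactly supported in $\mathcal I$, and have integral zero. By (S.13), we may perturb $g$ by

$$g^\circ=\zeta b/v.\tag{S.14}$$

For sufficiently small $\zeta$ this gives a valid law. Since $a^Tb=0$, the distribution of the complete cases is unchanged. The density $f_X$ changes by $\zeta$. The subdensity of $Y$ on $\{\Delta=0\}$ changes by

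$$\int f_{Y|X}(y\mid x)\,\zeta(x)\,dx.\tag{S.15}$$

**Finitely many outcome values.** On $\mathcal I$, the function $I(x\le t)$ is not almost everywhere equal to a linear combination of the continuous functions $f_{Y|X}(y\mid\cdot)$. Some smooth, compactly supported $\zeta$ is therefore orthogonal to all these functions but not to the indicator. Because the functions sum to one, $\int\zeta=0$. A small multiple of $\zeta$ changes $F_X(t)$ and leaves the law of $O^{\rm miss}$ unchanged.

**Normal outcome.** Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. Put $k=\lceil2\log n/\log\log n\rceil$ and $\eta=\eta_0/k$. Take $\zeta=G'$, where

$$G(x)=\delta_0\eta^{s+1}\binom{2k}{k}^{-1}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\varphi\Big(\frac{x-t}{\eta}-2j\Big).$$

For a small constant $\eta_0$, the support lies in $\mathcal I$. The summands have disjoint supports, and the normalized binomial coefficients are at most one. So $\zeta$ has $C^s$ norm $O(\delta_0)$, and the new law lies in $\mathcal P_0$ for small $\delta_0$. The target changes by $G(t)=\delta_0\eta^{s+1}$.

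Expression (S.15) equals $-\int G\,\partial_xf_{Y|X}\,dx$. The sum over $j$ forms a difference of order $2k$, with step $2\eta$, of $\partial_xf_{Y|X}$. The Hermite formula for normal derivatives and the Cauchy–Schwarz inequality give

$$\int|\partial_x^jf_{Y|X}(y\mid x)|\,dy\le(|\beta_1|/\sigma)^j\sqrt{j!}.$$

The total variation distance for one observation is therefore at most a constant times

$$(2\eta)^{2k}(|\beta_1|/\sigma)^{2k+1}\sqrt{(2k+1)!}\le(B_2/k)^k=n^{-2+o(1)},$$

where $B_2$ is a constant. The distance between the $n$-fold products tends to zero, which proves (ii). ∎

## S.5 Proof of Theorem 4

### The missing covariate problem

Since $v^{(r-1)}(0)\ne0$, there is an open interval $\mathcal I\subset(0,\tau)$ on which $v\ne0$. Let $p_0$ be the subdensity of $Y$ on $\{\Delta=0\}$. Small multiples of (S.14) define submodels with scores

$$(1-\Delta)\int f_{Y|X}(Y\mid x)\,\zeta(x)\,dx\Big/p_0(Y).$$

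These are square integrable by the normal tail bounds used in Section S.3.

Suppose $(1-\Delta)\psi(Y)$, with $\psi\in L^2(p_0)$, is orthogonal to all of them. Then $E\{\psi(Y)\mid X=x\}$ is constant on $\mathcal I$, and completeness of the normal location family makes $\psi$ constant. The nuisance tangent space therefore contains every square-integrable, mean-zero function of the form $(1-\Delta)\psi(Y)$. This includes the incomplete-case part of the score for $\theta$.

The remaining part, $\Delta S^F$, has mean zero given $(X,C)$, so it is orthogonal to all nuisance scores. It is thus the efficient score.

### The right-censored covariate problem

**1. Asymptotic linearity.** This step is a standard plug-in argument (Newey, 1994). Let $T$ now denote $(Q,Q_1,\dots,Q_J,H)$, with empirical version $T_n$ and smoothed version $\widehat T$. As in Section S.3, $\sup|T_n-T|=O_p(n^{-1/2})$. On compact subsets of $(0,\tau)$, it follows that

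$$\sup|\widehat T^{(j)}-T^{(j)}|=O_p(n^{-1/2}\eta^{-j}+\eta^{2r+3}).$$

This is $o_p(n^{-1/4})$ for $j\le r$ and $o_p(1)$ for $j\le2r$. Also, $\eta^{2r+3}=o(n^{-1/2})$.

Write $\widehat Z=Z(\widehat T,\widehat\theta_{\rm CC})$. Because $\Omega$ is nonsingular, the integrand of $Z$ is a smooth function of $\theta$ and $T,\dots,T^{(r)}$ near their true values. By (S.2), $Z(T,\theta)=0$. A Taylor expansion and integration by parts give

$$\widehat Z=\int\Upsilon\,(\widehat T-T)+Z_\theta(\widehat\theta_{\rm CC}-\theta)+o_p(n^{-1/2}).$$

Here $Z_\theta$ is the partial derivative in $\theta$. The matrix function $\Upsilon$ is smooth and compactly supported, and it depends on derivatives of $T$ of order at most $2r$. Moving the smoothing kernel onto $\Upsilon$ shows that

$$\int\Upsilon\,(\widehat T-T)=\int\Upsilon\,(T_n-T)+o_p(n^{-1/2}).$$

Thus $\widehat\theta_{\rm CC}$ and $\widehat Z$ are jointly asymptotically linear.

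Substitute $\widehat T$ and $\widehat\theta_{\rm CC}$ in their influence functions, with the sample version of $I_{\rm CC}$, and take sample covariances. This defines $\widehat\Xi$ and $\widehat\Gamma$, which converge in probability to the corresponding population covariances $\Xi$ and $\Gamma$. It follows that $\widehat\theta_J$ is asymptotically normal, with

$$I_{\rm CC}^{-1}-\Sigma_J=\Gamma(\Xi+I)^{-1}(\Xi+2I)(\Xi+I)^{-1}\Gamma^T.$$

It remains to show that $\Gamma$ has full row rank for large $J$.

**2. The covariance.** Let $\psi$ be the influence function of $\widehat Z$, so that $\Gamma=I_{\rm CC}^{-1}E(\Delta S^F\psi^T)$. Fix a direction $u=(\dot\beta_0,\dot\beta_1,\dot\sigma)^T$. A dot denotes differentiation in this direction with the law of $(X,C)$ held fixed.

Since $Z$ vanishes at every nearby $\theta$ with its corresponding $T$, we have $Z_\theta u=-\int\Upsilon\dot T$. Here $\dot Q(c)=E\{I(W\ge c)\dot\mu(X)\}$ and $\dot H=0$. The variable $\Delta u^TS^F$ has the following covariances:

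- $E\{\Delta I(W\ge c)\dot\mu(X)\}$ with $\phi(Y)I(W\ge c)$;
- zero with $\Delta I(W\le c)$;
- $u$ with the influence function of $\widehat\theta_{\rm CC}$.

The formulas for $Q_\omega$ are the same. Define

$$D(c)=E\{(1-\Delta)I(W\ge c)\dot\mu(X)\},$$

and define $D_\omega$ with $\dot\mu_\omega$ in place of $\dot\mu$. Then $-E(\psi\,\Delta u^TS^F)$ is the derivative of $Z$ with respect to $T$ in the direction $(D,D_1,\dots,D_J,0)$.

In that direction, the solution of (3) changes by $-\Omega^{-1}\mathcal LD$. The components of the derivative are therefore the real and imaginary parts of

$$\int\zeta_j\,(\mathcal LD_\omega-\Omega_\omega\Omega^{-1}\mathcal LD),\tag{S.16}$$

where $\Omega_\omega=(\mu_\omega,\dots,\mu_\omega^{(r-2)},Q_\omega,\dots,Q_\omega^{(r-1)})$.

**3. Full rank.** Suppose (S.16) vanishes for all $j$ and $\omega$. Then

$$\mathcal LD_\omega=\Omega_\omega\Omega^{-1}\mathcal LD\quad\text{on }(0,\tau).\tag{S.17}$$

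With $\dot m(x)=\dot\beta_0+\dot\beta_1x$, we have

$$\mu_\omega(x)=e^{\mathrm i\omega(\beta_0+\beta_1x)-\sigma^2\omega^2/2},\qquad\dot\mu_\omega=(\mathrm i\omega\dot m-\sigma\dot\sigma\omega^2)\mu_\omega.$$

Fix $c$, multiply (S.17) by $e^{\sigma^2\omega^2/2}$, and let $\omega\to\infty$. By (S.1), the right side is $O(\omega^{r-2})$.

For the left side, let $\dot M_\omega$ be the version of $M$ for $\dot\mu_\omega$. Direct differentiation gives $D_\omega'=\dot M_\omega a'$, and hence

$$D_\omega^{(k)}=\dot M_\omega a^{(k)}-\sum_{j=1}^{k-1}(d_j\dot\mu_\omega)^{(k-1-j)},\qquad k\ge1.$$

Put $\nu=2$ if $\dot\sigma\ne0$, and $\nu=1$ otherwise. Since $X$ has a density, the Riemann–Lebesgue lemma shows that the rescaled $D_\omega$ and $\dot M_\omega$ are $o(\omega^\nu)$. The highest derivative of $\dot\mu_\omega$ in $\mathcal LD_\omega$ occurs in the term $-d_1\dot\mu_\omega^{(r-2)}$. The rescaled left side thus has modulus

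$$|d_1(c)|\,|\beta_1\omega|^{r-2}\,|\mathrm i\omega\dot m(c)-\sigma\dot\sigma\omega^2|+o(\omega^{r-2+\nu}).$$

Here $d_1=a'^Tg<0$. Indeed, every $g_j$ is positive, every $a_j'$ is nonpositive, and $a'\ne0$ because $A$ is nonsingular. Comparing growth rates gives first $\dot\sigma=0$ and then $\dot m(c)=0$. As $c$ was arbitrary, $u=0$.

The subspaces of directions for which (S.16) vanishes for all $j,\omega\le J$ decrease with $J$ and have trivial intersection. They lie in $\mathbb R^3$, so they are trivial for all large $J$. Hence $\Gamma$ has full row rank for those $J$, and $I_{\rm CC}^{-1}-\Sigma_J$ is positive definite. ∎
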